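# TRANSMISSION OF PERSISTENT EXCITATION BY COOPERATIVE LPV FILTERS: GRAPH CRITERIA AND APPLICATION TO FAULT DETECTION

Claude

*Autonomous unpublished manuscript*

**Abstract** − Adaptive set observers assume that a regressor is persistently exciting after it has passed through a stable cooperative filter. We ask when this follows from excitation before the filter, if the filter coefficients vary independently in time within known intervals. Suppose that the sensors measure state coordinates, and that they are as numerous as the input vertices and joined to them by disjoint paths. For a generic nominal filter, the tolerable amplitude of variations of bandwidth $\omega\ge1$ has exact order $\omega^{-\nu/2}$, where the integer $\nu$ depends only on the graph. If $\nu\ge1$, excitation can be lost in any nondegenerate intervals, however narrow. We also characterize, by a polynomial-time test, the graphs for which it is never lost. With more sensors than inputs, recognizing such graphs is coNP-hard.

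## 1. Introduction

Adaptive observers for time-varying systems usually rely on an auxiliary filter. It converts the matrix $G$, through which the unknown parameters enter the plant, into a regressor $C\Omega$ for the output [2]. Efimov, Raïssi and Zolghadri [1] extended this design to set observers for Linear Parameter-Varying (LPV) models with cooperative interval bounds. Their theorems assume persistency of excitation (PE) for the filters frozen at the two bounds, and their ideal observer assumes it for the time-varying filter. They relate this hypothesis informally to PE of $G$, infer one from the other in an example, and otherwise check it on-line. This raises a design question: *which cooperative filters transmit excitation for every variation of their coefficients?*

Stable minimum-phase time-invariant filters preserve PE of bounded signals with bounded derivatives [3]. Excitation and observability criteria for a given time-varying system are studied in [4], [5]. Graph methods describe the generic rank of a transfer matrix [6], the zeros of time-invariant networks [7], and strong structural observability of time-varying systems [8]. It is also known that zeros can be moved by oscillating controller coefficients [9]. Index-one differential-algebraic equations have robustness properties [10], whereas those of higher index can be destabilized by small perturbations of their infinite eigenvalues [11].

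The variations considered here preserve the graph, the signs and the stability of the filter. For equally many inputs and sensors, we show that there are three kinds of networks.

- If no system of disjoint input-sensor paths consists of unavoidable vertices only, excitation can be lost in every nondegenerate interval family.
- If such a system exists and two further graph conditions hold, excitation is transmitted by every stable interval family.
- In the remaining case, narrow intervals around a generic matrix transmit excitation, and some other intervals do not.

The main step is a two-sided estimate of the tolerable amplitude of variation in terms of its bandwidth. To the best of our knowledge, this estimate and the classification are new. The proofs borrow the degree offsets of Pryce [12], the modulation idea of vibrational control [9], and the cycle criterion for sign-nonsingular matrices [13].

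Section 2 states the problem and Section 3 introduces the tools. The main theorems are in Section 4. Section 5 treats other sensor configurations, and Section 6 gives the consequences for fault detection.

## 2. Problem statement

Consider the filter

$$\dot\Omega=A(t)\Omega-G(t),\qquad \Omega(0)=0,\qquad \Omega\in\mathbb R^{n\times q}. \tag{1}$$

This is equation (7) of [1], with $A(t)$ standing for $A(\rho(t))-LC$.

A *network* is a directed graph without loops on $V=\{1,\dots,n\}$, with a set $F$ of $m\ge1$ inputs and a set $S$ of $p$ sensors. These sets may intersect. The output is $Cx=x_S$.

A matrix $A$ is *admissible* if it is Hurwitz, $a_{ij}>0$ for each arc $j\to i$, and its other off-diagonal entries vanish. A box $[A_m,A_M]$ is admissible if its two ends are admissible and $A_m\le A_M$ elementwise. It is *nondegenerate* if this inequality is strict on the diagonal and on all arcs. A *schedule* is a measurable map $A:\mathbb R\to[A_m,A_M]$. By comparison, its transition matrix satisfies

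$$0\le\Phi(t,s)\le e^{A_M(t-s)},\qquad t\ge s. \tag{2}$$

A matrix signal $R$ is called *PE* if there are $\ell,\vartheta>0$ such that $\int_t^{t+\ell}R^TR\,ds\succeq\vartheta I$ for all $t\ge0$. A *regressor* is a bounded, Lipschitz, nonnegative and PE signal $G$ whose rows outside $F$ vanish.

**Definition 1.** A set of schedules *transmits excitation* if $C\Omega$ is PE for each of these schedules, each $q$ and each regressor $G$. A box transmits excitation if the set of all its schedules does.

**Remark 1.** A regularity condition on $G$ is needed, since (1) attenuates oscillations of growing frequency. As in the interval description of [1], no correlation between the entries of $A(t)$ is assumed. □

## 3. Preliminaries

*A. Hidden motions*

A *hidden motion* of a schedule is a nonzero bounded Lipschitz function $x:\mathbb R\to\mathbb R^n$ such that

$$x_S\equiv0,\qquad \dot x_i=(A(t)x)_i\ \text{ a.e. for all } i\notin F. \tag{3}$$

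Its *input* is $w=\dot x-Ax$. The sensor columns of $A$ do not affect (3), so the gain $L$ cannot remove a hidden motion.

**Lemma 1.** *Let $\mathcal A$ be a set of schedules in an admissible box.*

(i) *Suppose that $\mathcal A$ is shift-invariant and weak-star closed in $L^\infty$, and that none of its members has a hidden motion. Then $\mathcal A$ transmits excitation. For each $G$, the PE constants of $C\Omega$ can be chosen uniformly over $\mathcal A$.*

(ii) *If a schedule has a hidden motion with an almost periodic Lipschitz input $w$, then there is a two-column regressor with $G\theta=w$ and $C\Omega(t)\theta\to0$, where $\theta=(1,-1)^T$. In particular, $C\Omega$ is not PE.*

**Proof.** (i) Otherwise there are a regressor $G$, schedules $A_k\in\mathcal A$, times $t_k\ge k$ and unit vectors $\theta_k$ with

$$\int_{t_k-k}^{t_k+k}|C\Omega_k\theta_k|^2dt<1/k.$$

The functions $x_k=-\Omega_k(\cdot+t_k)\theta_k$ and $w_k=G(\cdot+t_k)\theta_k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to $x$ and $w$, and $A_k(\cdot+t_k)$ converges weak-star to some $A\in\mathcal A$. Passing to the limit in the integral equation gives $\dot x=Ax+w$. Also $x_S\equiv0$, and $w$ is supported on $F$. Since $G$ is PE, $w\not\equiv0$. Thus $x$ is a hidden motion.

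(ii) By (2), $w\not\equiv0$. Choose $\xi>0$ outside the countable set of Fourier exponents of $w$, and put

$$\kappa(t)=\|w\|_\infty(2+\sin\xi t),\qquad G=[\,w+\kappa\mathbf 1_F,\ \ \kappa\mathbf 1_F\,].$$

The columns are nonnegative, Lipschitz, almost periodic and linearly independent. The averages of $G^TG$ over $[t,t+\ell]$ therefore converge, uniformly in $t$, to a positive definite matrix as $\ell\to\infty$. Hence $G$ is a regressor. The function $x+\Omega\theta$ solves the homogeneous equation, so it tends to zero. ∎

*B. Linkages*

Let $p=m$. A *linkage* is a family of $m$ vertex-disjoint paths from $F$ to $S$, with one-vertex paths allowed. A vertex is *unavoidable* if it belongs to every linkage, and *avoidable* otherwise.

Put $J=V\setminus S$. For constant $A$, equations (3) are described by the submatrix of $sI-A$ with rows $V\setminus F$ and columns $J$. Its nonzero entries are *leak entries* $s-a_{ii}$ and *arc entries* $-a_{ij}$. Each row and column contains at most one leak entry.

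The arcs in a nonzero term of its determinant form a linkage together with disjoint cycles, and the leak entries occupy the remaining vertices (cf. [6]). Conversely, each linkage gives a term with leak entries at all vertices outside it. Different terms of any minor use different sets of arcs. Thus the generic degree of a minor is the largest number of leak entries in one of its terms.

Suppose that a linkage exists, and fix one with the fewest vertices. Call $k\in J$ *bound* if it lies on this linkage, and *free* otherwise. For bound $k$, let $\pi(k)$ be its successor and set $\sigma_k=0$. For free $k$, set $\pi(k)=k$ and $\sigma_k=1$. Reorder the rows to obtain

$$N_{kj}(s)=(sI-A)_{\pi(k),j},\qquad k,j\in J. \tag{4}$$

Each $N_{kk}$ is nonzero and has degree $\sigma_k$.

Define a graph $\mathcal H$ on $J$, with an *edge* $j\Rightarrow k$ whenever $j\ne k$ and $N_{kj}\not\equiv0$. Give this edge the weight $\deg N_{kj}-\sigma_j$, which equals

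- $+1$ if $j=\pi(k)$, in which case the edge is called *backward*;
- $-1$ if $j$ is free;
- $0$ otherwise.

The diagonal term of $\det N$ has maximal degree, because the linkage is shortest. Hence no cycle of $\mathcal H$ has positive weight.

A *component* means a strongly connected component of $\mathcal H$. Order the components so that edges between them lead from earlier to later ones. Then $N$ is block triangular, with a diagonal block $N_B$ for each component $B$. Define

$$\nu=\text{the largest weight of a path of }\mathcal H\text{ contained in one component}. \tag{5}$$

The empty path is allowed, so $\nu\ge0$.

**Lemma 2.** (i) *The following are equivalent: $\nu=0$; no backward edge lies on a cycle; some linkage consists of unavoidable vertices.*

(ii) *If $p=m=1$, then $\nu$ is the largest number of consecutive avoidable vertices on the chosen shortest path.*

**Proof.** The first two conditions in (i) are equivalent by (5). The backward edge leaving an inner vertex $u$ of the linkage represents the leak entry of $u$. It lies on a cycle exactly when this entry occurs in a nonzero term of $\det N$, that is, exactly when $u$ is avoidable. Finally, a linkage made of unavoidable vertices has the same vertex set as every shortest linkage. This proves (i).

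For (ii), let the path be $v_0,v_1,\dots$. If $v_{j+1},\dots,v_i$ are avoidable, their backward edges form a path of weight $i-j$ in one component.

Conversely, a path of weight $\nu\ge1$ can be chosen to start and end with backward edges. Say that it leads from $v_i$ to $v_j$, and cut it at its bound vertices. A piece from $v_a$ to $v_b$ has weight at most $a-b$. This is clear for a backward edge. Any other piece has weight $-f$, where $f$ counts its free vertices, and represents a walk of $f+1$ arcs from $v_a$ to $v_{b+1}$. Shortness gives $b\le a+f$, as required. Summing gives $\nu\le i-j$. The backward edges from $v_i$ to $v_j$ lie in the same component, so $v_{j+1},\dots,v_i$ are avoidable. ∎

## 4. Transmission conditions

The following assumption holds throughout this section.

**Assumption 1.** *We have $p=m$, and a linkage exists.* □

*A. The frozen case*

For $j$ in a component $B$, let $c_j$ be the largest weight of a path in $B$ starting at $j$, and put $d_j=c_j+\sigma_j$. These are offsets in the sense of [12]. Since there are no positive cycles,

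$$0\le c_j\le\nu,\qquad 0\le\deg N_{kj}\le d_j-c_k\quad\text{for each nonzero entry of }N_B. \tag{6}$$

**Lemma 3.** *There is an open dense set of admissible matrices, called generic, with the following properties.*

(i) *For each component $B$, the matrix $N_B(\mathrm i\xi)$ is invertible for all real $\xi$. For some constant $K$, its inverse $T$ satisfies*

$$|T_{jk}(\mathrm i\xi)|\le K(1+|\xi|)^{c_k-d_j}. \tag{7}$$

(ii) *If $\nu\ge1$, some block has arc entries $N_{kj}$ and $N_{hl}$, with $k\ne h$, such that*

$$\deg T_{lk}=\nu,\quad \deg T_{jh}\le-\nu,\quad \deg T_{jk}\le0,\quad \deg T_{lh}\le0,\quad T_{jh}(0)\ne0. \tag{8}$$

*Here the degree of a rational function is its order of growth at infinity.*

**Proof.** By (6), $\operatorname{diag}(s^{c_k})\,N_B(s)\operatorname{diag}(s^{-d_j})$ has a finite limit at infinity. The determinant of this limit is the coefficient of $s^{\sum_B\sigma_j}$ in $\det N_B$, a nonzero polynomial in the entries of $A$. Where it does not vanish, (7) holds for large $|\xi|$, and the absence of imaginary roots of $\det N_B$ is an open condition. That condition is also dense, since replacing $A$ by $A-\mu I$ translates the roots. This proves (i).

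For (ii), take a path of weight $\nu$ from $k$ to $l$ in a component $B$, ending with a backward edge. Then $l$ is bound and $c_k\ge\nu+c_l$. Hence $c_k=\nu$ and $d_l=0$. The entries along this path, together with the diagonal entries outside it, form a term of degree $\nu+\sum_B\sigma_j$ in the cofactor defining $T_{lk}$. Generically, therefore, $\deg T_{lk}=\nu$.

Row $k$ and column $l$ of $N_B$ each have at least two nonzero entries. Thus they contain arc entries $N_{kj}$ and $N_{hl}$. By (6), $d_j\ge\nu$ and $c_h=0$. In particular $h\ne k$, and (7) gives the three inequalities in (8). Finally, a path from $h$ to $j$ gives a nonzero term in the cofactor defining $T_{jh}(0)$. The nonzero entries of $N(0)$ are independent variables, so this cofactor is generically nonzero. ∎

*B. Small variations*

Fix a generic $A_0$. Take $\varepsilon_0>0$ so small that varying its diagonal and arc entries by at most $\varepsilon_0$ gives an admissible box. For $0<\varepsilon\le\varepsilon_0$, let $\mathcal A(\varepsilon,\omega)$ consist of the schedules $A_0+\Delta(t)$ in this box for which each entry of $\Delta$ is bounded by $\varepsilon$ and has its Fourier transform supported in $[-\omega,\omega]$. This set is shift-invariant and weak-star closed.

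**Theorem 1.** *Let Assumption 1 hold and let $A_0$ be generic. There are $K_1,K_2>0$, depending on the network, $A_0$ and $\varepsilon_0$, such that for all $\omega\ge1$ and $0<\varepsilon\le\varepsilon_0$:*

(i) *If $\varepsilon\le K_1\omega^{-\nu/2}$, then $\mathcal A(\varepsilon,\omega)$ transmits excitation. If $\nu=0$, this holds without any bandwidth restriction.*

(ii) *If $\nu\ge1$ and $\varepsilon\ge K_2\omega^{-\nu/2}$, then $\mathcal A(\varepsilon,\omega)$ does not transmit excitation. The loss occurs with $q=2$ and sinusoidal variation of only two arcs.*

**Proof.** (i) Suppose that $x$ is a hidden motion, and let $B$ be the first component on which it does not vanish identically. For $\eta>0$, the function $z=x_B/\cosh\eta t$ belongs to $H^1(\mathbb R)$ and satisfies

$$N_B(d/dt)z=\tilde\Delta z,\qquad \tilde\Delta_{kj}=\big(\Delta(t)-\eta\tanh(\eta t)I\big)_{\pi(k),j}. \tag{9}$$

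Here $N$ is built from $A_0$. The matrix $\tilde\Delta$ vanishes wherever $N_B$ does. Introduce the norms

$$\|f\|_a=\|W_a\hat f\|_{L^2},\qquad W_a(\xi)=(1+|\xi|)^{a-\nu/2}(1+|\xi|/\omega)^{-\nu}.$$

Each $\|z_j\|_{d_j}$ is finite, because $d_j-3\nu/2\le1$.

If $0\le a\le\nu$ and $|\xi-\xi'|\le2\omega$, then

$$W_a(\xi)/W_a(\xi')\le\Lambda:=3^\nu(1+2\omega)^{\nu/2}.$$

Split $f$ into pieces $f_r$, $r\in\mathbb Z$, with spectra in $[r\omega,(r+1)\omega]$. For any entry $\delta$ of $\Delta$, the product $\delta f_r$ has spectrum in $[(r-1)\omega,(r+2)\omega]$ and $L^2$ norm at most $\varepsilon\|f_r\|_{L^2}$. Almost every frequency belongs to three of these larger intervals. Consequently,

$$\|\delta f\|_a^2\le3\sum_r\|\delta f_r\|_a^2\le3\Lambda^2\varepsilon^2\|f\|_a^2,\qquad 0\le a\le\nu. \tag{10}$$

For fixed $\omega$, each norm $\|\cdot\|_a$ is equivalent to a Sobolev norm. The function $\eta\tanh\eta t$ and each of its derivatives tend uniformly to zero as $\eta\to0$. Multiplication by it therefore has operator norm $o(1)$.

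Apply (7) to (9), and then use (10) with $a=c_k$. Since $c_k\le d_j$ at each nonzero position of $N_B$, we obtain

$$\sum_{j\in B}\|z_j\|_{d_j}\le nK\sum_{k,j\in B}\|\tilde\Delta_{kj}z_j\|_{c_k}\le\big(K'\varepsilon\omega^{\nu/2}+o(1)\big)\sum_{j\in B}\|z_j\|_{d_j}.$$

The constant $K'$ can be chosen to depend only on the network and $A_0$. With $K_1=1/(2K')$ and small $\eta$, this forces $z=0$, a contradiction. Lemma 1(i) now applies. If $\nu=0$, estimate (10) is needed only in $L^2$, where it holds for every measurable $\delta$ bounded by $\varepsilon$.

(ii) Take the entries in (8). Put $\tau=\omega t$, $\delta=\omega^{-\nu/2}$ and $\psi(\tau)=(d/d\tau)^\nu\cos\tau$. Add

$$\alpha=\delta\cos\tau,\qquad \beta=\lambda\delta\psi(\tau)$$

to $a_{\pi(k),j}$ and $a_{\pi(h),l}$ respectively. The real number $\lambda$ will be chosen below. For $z=x_J$, equations (3) become

$$N(d/dt)z=e_kf+e_hg,\qquad f=\alpha z_j,\qquad g=\beta z_l.$$

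The diagonal blocks of $N^{-1}$ are the inverses of those of $N$. It is thus enough to find a nonzero, sufficiently smooth periodic solution of

$$f=\alpha(T_{jk}f+T_{jh}g),\qquad g=\beta(T_{lk}f+T_{lh}g). \tag{11}$$

We work in the Sobolev spaces of real $2\pi$-periodic functions of $\tau$, and put $r=n+3$. An entry of $T$ acts by multiplying the harmonic of order $\kappa$ by its value at $\mathrm i\kappa\omega$. Let $\Pi$ be the averaging operator, and let $b\ne0$ be the leading coefficient of $T_{lk}$. By (8), $T_{jk}$ and $T_{lh}$ are bounded on each of these spaces, uniformly in $\omega$. Moreover, in operator norm as $\omega\to\infty$,

$$T_{jh}\to T_{jh}(0)\Pi\quad(H^r\to H^{r+\nu}),\qquad \delta^2T_{lk}\to b\,(d/d\tau)^\nu\quad(H^{r+\nu}\to H^r).$$

For large $\omega$, the operator $I-\alpha T_{jk}$ is invertible on $H^{r+\nu}$, and its inverse tends to $I$. Eliminating $f$ from (11) gives $g=\lambda M_\omega g$, where

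$$M_\omega=\delta\psi\,T_{lh}+\psi\,(\delta^2T_{lk})(I-\alpha T_{jk})^{-1}(\cos\tau)\,T_{jh}\ \longrightarrow\ b\,T_{jh}(0)\,\psi^2\,\Pi$$

in operator norm on $H^r$.

The limit has rank one and has the simple nonzero eigenvalue $bT_{jh}(0)/2$. For large $\omega$, the operator $M_\omega$ therefore has exactly one eigenvalue $\mu_\omega$ near this number. Since $M_\omega$ is real, so is $\mu_\omega$. Choose a real eigenfunction $g$ and set $\lambda=1/\mu_\omega$, which stays bounded as $\omega\to\infty$.

The entries of $N^{-1}$ have no imaginary poles and have degree at most $n$. Hence $z=N^{-1}(e_kf+e_hg)$ belongs to $H^3\subset C^2$. It is nonzero because $g=\beta z_l\ne0$. This gives a periodic hidden motion with a $C^1$ input. The variation has bandwidth $\omega$ and amplitude at most $K_2\omega^{-\nu/2}$, so Lemma 1(ii) proves the claim for all $\omega$ above some $\omega_0$. Increasing $K_2$ beyond $\varepsilon_0\omega_0^{\nu/2}$ excludes the smaller values of $\omega$. ∎

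In particular, Theorem 1 shows that $\nu$ does not depend on the choice of the shortest linkage.

**Corollary 1.** *Let Assumption 1 hold. If every linkage contains an avoidable vertex, then no nondegenerate admissible box transmits excitation, although every generic constant schedule does.*

**Proof.** By Lemma 2, $\nu\ge1$. The interior of the box contains a generic matrix, and Theorem 1(ii) applies for large $\omega$. The statement about constant schedules is part (i) with $\Delta=0$. ∎

**Example 1.** Take the arcs $1\to2\to4$ and $1\to3\to4$, with $F=\{1\}$ and $S=\{4\}$. Here $\nu=1$. Every frozen filter is minimum phase, since the numerator of its transfer function is

$$a_{42}a_{21}(s-a_{33})+a_{43}a_{31}(s-a_{22}).$$

For $0<\varepsilon<1$, set all $a_{ii}=-1$ and

$$\omega=3/\varepsilon^2,\qquad x_1=\tfrac2\varepsilon\cos\omega t,\qquad a_{21}=1+\varepsilon\cos\omega t,\qquad a_{31}=1-\varepsilon\cos\omega t.$$

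The periodic responses satisfy $|x_2-1|,\ |x_3+1|\le\frac2{\varepsilon\omega}+\frac1{2\omega}\le\varepsilon$. The choice $a_{42}=-x_3$, $a_{43}=x_2$ keeps every arc coefficient within $\varepsilon$ of 1 and gives $x_4\equiv0$. Thus minimum phase at every frozen matrix of a box does not ensure transmission. □

*C. Arbitrary variations*

**Theorem 2.** *Let Assumption 1 hold. All admissible boxes transmit excitation if and only if the following three conditions hold.*

(a) *Some linkage consists of unavoidable vertices.*

(b) *No component of $\mathcal H$ contains a path between two different free vertices whose interior is nonempty and consists of bound vertices.*

(c) *On every cycle of $\mathcal H$, the number of bound vertices is zero or odd.*

**Proof.** *Sufficiency.* Let $B$ be the first component on which a hidden motion does not vanish identically. Let $U$ and $W$ be its sets of bound and free vertices. For $k\in U$, condition (a) implies that $\pi(k)$ is a sensor or belongs to an earlier component. Hence $x_{\pi(k)}\equiv0$, and (3) gives

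$$0=D(t)x_U+E(t)x_W,\qquad \dot x_W=A_{WW}(t)x_W+P(t)x_U.$$

The matrices $D,E,P$ are nonnegative, and the diagonal of $D$ consists of linkage coefficients. By (c), every cycle within $U$ has odd length. All terms of $\det D$ are therefore nonnegative, and

$$\det D\ge\prod_{k\in U}D_{kk}>0. \tag{12}$$

If $W$ is empty, this already gives $x_B=0$. Otherwise,

$$\dot x_W=(A_{WW}-Q)x_W,\qquad Q=PD^{-1}E, \tag{13}$$

with $Q=0$ if $U$ is empty. A nonzero off-diagonal entry of $Q$ would require a path forbidden by (b). Thus $Q$ is diagonal. For $v\in W$,

$$-Q_{vv}\det D=\det\begin{pmatrix}D&E_{\cdot v}\\P_{v\cdot}&0\end{pmatrix}.$$

In each nonzero term on the right, (c) makes the cycle through $v$ have even length and all other cycles have odd length. Each such term is negative, so $Q_{vv}\ge0$.

The matrix in (13) is therefore cooperative and bounded above by the Hurwitz matrix $(A_M)_{WW}$. Its only bounded solution on $\mathbb R$ is zero. Hence $x_B=0$, a contradiction, and Lemma 1(i) applies.

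*Necessity of (a).* This is Corollary 1.

Assume (a) from now on. Each edge within a component then represents an arc of the network outside the linkage. In the two constructions below, we put $\eta=1/(4n)$, set $a_{ii}=-1$, and keep all arc coefficients at most $2\eta$. Stability follows from diagonal dominance.

*Necessity of (c).* Suppose that a cycle has a positive even number of bound vertices and $f$ free vertices. Give the coefficient $\eta$ to its arcs and to the linkage arcs, with one exception. One linkage arc leaving a vertex of the cycle receives $\gamma\eta^{f+1}$, where $\gamma\in[1/2,2]$. Set the other arc coefficients to zero for the moment.

Then $\det N(0)$ has two nonzero terms, and equals its diagonal term multiplied by $1-1/\gamma$. It has opposite signs at the ends of the interval. This remains true when the other arcs receive sufficiently small positive coefficients. For some $\gamma$, we obtain an admissible matrix with singular $N(0)$. A kernel vector gives a constant hidden motion, and Lemma 1(ii) applies.

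*Necessity of (b).* We may now assume (c), so that (12) holds in all components. Suppose that a forbidden path leads from $v_1$ to $v_2$. Complete it by a path from $v_2$ back to $v_1$, and cut at the free vertices. This gives distinct free vertices $v_1,\dots,v_r$, with $r\ge2$ and $v_{r+1}=v_1$, and paths $\mathcal P_i$ from $v_i$ to $v_{i+1}$ having no free inner vertices.

Define a schedule of period $r$. During its $i$-th unit interval, the linkage arcs and the arcs of $\mathcal P_i$ have coefficient $\eta$, and all other arcs have coefficient zero. During the first interval, reduce to $\eta'\in(0,\eta]$ one linkage arc leaving an inner vertex of $\mathcal P_1$. On the $i$-th interval, (13) reads

$$\dot x_W=(-I+\gamma_i\,e_{v_{i+1}}e_{v_i}^T)x_W,\qquad |\gamma_1|=\eta^2/\eta',\qquad |\gamma_i|=\eta\quad(i\ge2).$$

The monodromy matrix has trace $e^{-r}(|W|+\gamma_1\cdots\gamma_r)$. For small $\eta'$, it therefore has an eigenvalue outside the unit disc.

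Approximate the arc coefficients in $L^1(0,r)$ by positive $C^\infty$ periodic functions bounded by $2\eta$, keeping the linkage coefficients at least $\eta'$. By (12), the matrix in (13) is a Lipschitz function of these coefficients. An eigenvalue outside the unit disc thus persists.

Now eliminate the bound variables from (3), one component at a time. By induction, each is a linear combination of the free variables of its own and earlier components, with smooth periodic coefficients. The derivatives of earlier variables that occur in this process are expressed through the equations already obtained. The result is a smooth periodic block triangular differential equation for the free variables, with diagonal blocks (13).

It has a Floquet solution $e^{(\mu+\mathrm i\xi)t}\chi(t)$, with $\mu>0$ and $\chi$ smooth and periodic. Replacing $A(t)$ by $A(t)-\mu I$ removes the factor $e^{\mu t}$, and the new schedule lies in an admissible box. The real or imaginary part of the solution gives a hidden motion with a smooth quasi-periodic input. Lemma 1(ii) completes the proof. ∎

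For one input, call a *detour* of a path arc $u\to v$ any other path from $u$ to $v$ whose inner vertices lie outside the given path.

**Corollary 2.** *Let $p=m=1$, with the sensor reachable from the input. All admissible boxes transmit excitation if and only if some input-sensor path consists of unavoidable vertices, each of its arcs has at most one detour, and each detour has exactly one inner vertex.*

**Proof.** Under (a), a component contains at most one bound vertex. Otherwise the backward edges between two of them would lie on cycles. Thus (c) holds. The cycles through a bound vertex correspond to the detours of the arc leaving it. Condition (b) says that the last inner vertex of any such detour equals the first inner vertex of any such detour. This is the stated condition. ∎

The conditions can be checked in polynomial time as follows.

1. Find a shortest linkage by minimum-cost flow, and construct $\mathcal H$.
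2. Compute $\nu$ by the Bellman-Ford algorithm, and test (b) by graph search.
3. If (a) and (b) hold, a cycle with a bound vertex has at most one free vertex. Delete the edges between free vertices, and split each free vertex into an entrance and an exit joined by an edge. Condition (c) holds exactly when the resulting graph has no directed cycle of even length. This is decidable in polynomial time [14], [15].

**Example 2.** Consider tanks joined in a ring by two-way pipes, with one input and one sensor. A ring of three tanks transmits excitation in every admissible box. In a ring of four, with the sensor next to the input, sufficiently narrow boxes around a generic matrix transmit it, but some boxes do not. In a ring of $2r\ge4$ tanks with the sensor opposite the input, $\nu=r-1$. No nondegenerate box transmits excitation, and the generic margin has order $\omega^{-(r-1)/2}$.

The three-tank benchmark of [1] has $F=S$. It has no bound vertices and satisfies Theorem 2. □

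## 5. Other sensor configurations

For $p>m$, Theorems 1(i) and 2 give sufficient conditions when applied to a subset of $m$ sensors. The next theorem shows that a complete polynomial-time test is impossible in this case unless P = NP.

**Theorem 3.** (i) *If $p<m$, or if $p=m$ and no linkage exists, then no admissible box transmits excitation.*

(ii) *For unrestricted $p$, deciding whether all admissible boxes transmit excitation is coNP-hard, even for acyclic networks with $m=1$.*

**Proof.** (i) For every constant $A$, the submatrix with rows $V\setminus F$ and columns $V\setminus S$ has a nonzero kernel. Apply Lemma 1(ii).

(ii) We use the NP-complete set splitting problem [16]. Given nonempty sets $X_1,\dots,X_p\subset\{1,\dots,r\}$, it asks for signs $\chi_j=\pm1$ such that every $X_i$ contains both signs. Take an input $0$ and sensors $s_1,\dots,s_p$. Include all arcs $0\to j$, and the arcs $j\to s_i$ for $j\in X_i$.

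If some box does not transmit excitation, Lemma 1(i) provides a hidden motion. By stability, $x_0\not\equiv0$. On an interval where $x_0\ne0$, each $x_j$ vanishes only on a null set. Indeed, $\dot x_j=0$ almost everywhere on its zero set, whereas its equation gives $\dot x_j=a_{j0}x_0\ne0$ there. At almost every time in this interval, the identities $\sum_{j\in X_i}a_{s_i,j}x_j=0$ therefore give a splitting.

Conversely, given a splitting, take all diagonal entries equal to $-1$, with $x_0=\cos5t$ and $a_{j0}=2+\chi_j\cos5t$. The periodic response satisfies $|x_j-\chi_j/2|\le\frac25+\frac1{20}$, so its sign is $\chi_j$. For $j\in X_i$, put

$$a_{s_i,j}=\sum_{k\in X_i,\ \chi_k\ne\chi_j}|x_k|.$$

These coefficients are positive, smooth and periodic, and they make the input of every sensor vanish. Since the network is acyclic, the schedule lies in an admissible box. Apply Lemma 1(ii). ∎

## 6. Fault detection

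Consider the plant

$$\dot x=A(t)x+u+G(t)\theta,\qquad y_v=Cx+v,$$

where $\theta=0$ is the fault-free case. Assume that $x(0)$ and $u$ have known bounds, and that the noise is any signal with $|v|\le\bar v$, where $\bar v>0$. By (2), the fault-free measurement has a bound $\bar y$ that is valid for all schedules.

*A. Guaranteed detection*

Let the schedules satisfy Theorem 1(i), or let the network satisfy conditions (a)-(c) of Theorem 2. For a given regressor, let $\ell,\vartheta$ be the uniform constants of Lemma 1(i). A constant fault adds $-C\Omega\theta$ to the output. Hence

$$\sqrt\vartheta\,|\theta|\le\|y_v\|_{L^2(t,t+\ell)}+\sqrt\ell\,\bar y.$$

This bounds $\theta$ without knowledge of the schedule or a prior parameter interval. The test $\|y_v\|_{L^2(t,t+\ell)}>\sqrt\ell\,\bar y$ has no false alarms, and detects every fault with $|\theta|>2\bar y\sqrt{\ell/\vartheta}$.

*B. Undetectable drift*

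Every loss of excitation constructed above comes with a hidden motion $x^*$ and the regressor of Lemma 1(ii). Apply the drifting fault $\theta(t)=\delta t\,(1,-1)^T$, and let $x^0$ be the fault-free response. The difference $e=x-x^0-\delta t\,x^*$ satisfies

$$\dot e=A(t)e-\delta x^*,\qquad e(0)=0.$$

By (2), $|C(x-x^0)|=|Ce|\le K\delta$ for all $t\ge0$, with $K$ independent of $\delta$. For $0<\delta\le\bar v/K$, the noise-free faulty output is thus also a fault-free output with admissible noise. The fault grows without bound, yet no test without false alarms can detect it, even if the schedule is measured. Under the hypotheses of Corollary 1, such a schedule and regressor exist for every nondegenerate admissible box.

## 7. Conclusion

For cooperative filters with equally many inputs and coordinate sensors, the graph decides whether excitation is transmitted by all nondegenerate admissible boxes, by some, or by none. When a linkage exists, the generic margin against variations of bandwidth $\omega$ has exact order $\omega^{-\nu/2}$. Checking the frozen filters therefore cannot replace the graph conditions.

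With additional sensors, the corresponding test for all boxes is coNP-hard. The sharp margin for small variations in that case is not determined here.
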